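# Convex Geometry of Minimum-Norm Shallow Denoisers: Incoherent Data and the Acute Simplex Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-layer ReLU network of least weight norm that maps a ball of radius $\rho$ around each training sample to that sample. Closed forms for this denoiser were known only for special configurations, none of which is typical in high dimension. We first determine it for incoherent data. If the norms of the $N$ samples lie between one and a constant, and their inner products and $1/N$ are small compared with $\rho^2(1-2\rho)$, then the minimizer is unique and has $2N$ neurons. Each neuron points along the residual of a sample from the convex hull of the others. This covers exponentially many random points, and the factor $\rho^2$ cannot be improved. We then settle the acute simplex conjecture of Zeno, Ongie, Blumenfeld, Weinberger and Soudry. It holds for regular simplices of every dimension, up to a noise threshold that we compute exactly. It fails at small noise for every other simplex with acute dihedral angles. As an application, we show that sums of training samples are attractors of the denoiser even when $N$ far exceeds the dimension.

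## 1. Introduction

A diffusion model generates data by repeatedly applying a learned denoiser. At low noise, the training loss constrains this denoiser only near the samples, and regularization decides the rest. Zeno et al. (2023) isolated this effect in a basic question: *which two-layer ReLU network of minimum norm sends a ball around each sample to that sample?* They answered it for several geometries and conjectured the answer for acute simplices. Zeno et al. (2025) used these solutions to study memorization. They point to $\exp(d)\gg N>d$ as the realistic regime for $N$ samples in dimension $d$, and model it by exactly orthogonal samples together with a sample at the origin. That model requires $N\le d+1$.

In this paper, we solve the problem in the regime $\exp(d)\gg N>d$ itself and settle the conjecture. Our starting point is the convex geometric method of Ergen and Pilanci (2021). They certify optimal networks by a point in the polar of the set of neuron outputs. They also identify a family of extreme neurons, which they call *convex autoencoders*, given by the residuals of approximating one sample by a convex mixture of the others. For samples in convex position, they show that these neurons achieve zero training error. We show that for denoising incoherent data, these are the only directions that an optimal network can use.

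### 1.1 Related work

Minimum-norm univariate networks are well understood (Savarese et al., 2019; Ergen and Pilanci, 2021; Hanin, 2021; Drabik et al., 2026). In higher dimensions, Ongie et al. (2020) describe the cost of a given function, and Sahiner et al. (2021) give a convex program for training a denoiser on finitely many noisy inputs. Neither provides a formula for the denoiser.

The closest results are those of Zeno et al. (2023, 2025). They cover collinear data, mutually obtuse rays and their perturbations, simplices with an obtuse or orthogonal corner, and the equilateral triangle. The face-aligned form of our solution, with a weighted geometric median as its offset, was proposed for simplices by Zeno et al. (2023). We correct the weights, extend the form beyond simplices, and prove when it is optimal. In a different model, Zhang et al. (2025) construct local minimizers of a bias-free denoising loss for negatively correlated clusters.

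Dual certificates under incoherence go back to sparse recovery (Fuchs, 2004), and Wang et al. (2022) use certificates to recover planted neurons. For simplices, we use the correspondence with graph Laplacians due to Fiedler (2011). The resulting contraction property also appears in work on omniprediction by Bateni et al. (2026).

### 1.2 Our contributions

- We give the unique minimum-norm denoiser of incoherent data in closed form (Theorem 1). The formula holds for $e^{\Omega(d)}$ random samples (Corollary 1), and its small-noise condition is sharp in order (Proposition 1).
- We prove that the optimal cost of an acute simplex tends to $2(N-1)$ as $\rho\to0$. The conjectured form attains this limit only when the altitudes are concurrent (Theorem 2).
- We find the exact range of noise in which the conjecture holds for a regular simplex (Theorem 3). No other acute simplex satisfies it at small noise (Corollary 2).
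- We extend the "virtual training points" of Zeno et al. (2025) from orthogonal to incoherent data (Corollary 3).

### 1.3 Overview of our results

Let $z_n$ be the projection of the sample $x_n$ onto the convex hull of the other samples. Put $h_n=\|x_n-z_n\|$ and $u_n=(x_n-z_n)/h_n$. Our denoiser is

$$
f^*(y)=\bar x+\sum_{n=1}^N(x_n-\bar x)\,\operatorname{clip}\!\left(\frac{\langle u_n,y-z_n\rangle-\rho}{h_n-2\rho}\right),
\qquad
\bar x=\arg\min_c\sum_{n=1}^N\frac{\|x_n-c\|}{h_n-2\rho}. \tag{1}
$$

The formula results from a competition between sharing and margin. A neuron that serves $s\ge2$ samples can exploit their correlations $\mu$, which gains $O(\mu s)$. However, its kink must avoid all the balls, which loses order $\rho^2s$. When $\rho^2\gg\mu$, every neuron therefore serves one sample. As $\rho\to0$, sharing becomes free and the conjecture breaks down.

**Notation:** We write $(a)_+=\max\{a,0\}$, $\operatorname{clip}(a)=(a)_+-(a-1)_+$ and $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The closed ball is $B(x,\rho)$, and $e_i$ is a standard basis vector. Throughout, $N\ge3$ and $\rho>0$.

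### 1.4 Organization of the Paper

Section 2 sets up the duality. Section 3 treats incoherent data, and Section 4 treats simplices. Section 5 compares our solution with the orthogonal model, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2. Preliminaries

Following Zeno et al. (2023), we consider networks of finite but unrestricted width,

$$
f(y)=\sum_{k=1}^m a_k\big(\langle w_k,y\rangle-b_k\big)_++Vy+c,\qquad a_k,w_k,c\in\mathbb R^d,\quad V\in\mathbb R^{d\times d}.
$$

The representation cost $R(f)$ is the infimum of $\frac12\sum_k(\|a_k\|^2+\|w_k\|^2)$ over all representations of $f$. By the usual rescaling, we may take $\|w_k\|=1$ and use the cost $\sum_k\|a_k\|$. Given samples $x_1,\dots,x_N\in\mathbb R^d$, the denoising problem is

$$
P^*(\rho)=\inf_f R(f)\quad\text{s.t.}\quad f\equiv x_n\ \text{on }B(x_n,\rho),\ \ \forall n\in[N]. \tag{2}
$$

### 2.1 Geometry of a single neuron

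A *neuron* is an affine function $t(y)=\langle u,y\rangle-b$ with $\|u\|=1$. It is *admissible* if $|t(x_n)|\ge\rho$ for all $n$, and its *active set* is $S(t)=\{n:t(x_n)>0\}$. A representation with neurons $t_k$ is *reduced* if the hyperplanes $\{t_k=0\}$ are distinct and all $a_k$ are nonzero. The following standard reduction is also used by Zeno et al. (2023).

**Lemma 1.** *Every network $f$ has a reduced representation, and every such representation has cost $R(f)$. If $f$ is feasible for (2), then the neurons of a reduced representation are admissible. A network with admissible neurons is feasible if and only if*

$$
V+\sum_{k:\,n\in S(t_k)}a_kw_k^T=0,\qquad c-\sum_{k:\,n\in S(t_k)}a_kb_k=x_n,\qquad\forall n\in[N]. \tag{3}
$$

### 2.2 Polar convex duality

A *certificate* consists of vectors $p_n\in\mathbb R^d$ and matrices $K_n\in\mathbb R^{d\times d}$ with $\sum_np_n=0$ and $\sum_nK_n=0$. Its *value* is $\sum_n\langle p_n,x_n\rangle$. Its *response* to an admissible neuron is

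$$
F(t)=\sum_{n\in S(t)}(K_nu-b\,p_n).
$$

The two zero sums give $F(-t)=F(t)$.

**Lemma 2.** *Suppose that $\|F(t)\|\le1$ for all admissible $t$. Then $R(f)$ is at least the value of the certificate for every feasible $f$. Equality holds if and only if $a_k=\|a_k\|F(t_k)$ for every neuron of a reduced representation.*

The constraint $\|F(t)\|\le1$ plays the role of the polar of the rectified ellipsoid in Ergen and Pilanci (2021). Here a neuron is recorded through both its values and its gradients at the samples, and only admissible neurons count.

### 2.3 Convex autoencoder denoisers

Let $z_n,h_n,u_n$ be as in Section 1.3, and assume that $G_n:=h_n-2\rho>0$ for all $n$. Define

$$
t_n^-(y)=\langle u_n,y-z_n\rangle-\rho,\qquad t_n^+(y)=\langle u_n,y-x_n\rangle+\rho,\qquad \phi_n=\frac{(t_n^-)_+-(t_n^+)_+}{G_n}.
$$

Since $z_n$ is a projection, $\langle u_n,x_j-z_n\rangle\le0$ for $j\ne n$. Thus $\phi_n$ equals one on $B(x_n,\rho)$ and zero on the other balls. The $2N$ hyperplanes are distinct. Hence, for every offset $c$, the following network is feasible and has the stated cost:

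$$
f_c=c+\sum_n(x_n-c)\phi_n,\qquad R(f_c)=2\sum_n\frac{\|x_n-c\|}{G_n}. \tag{4}
$$

The samples are not collinear, because every $h_n$ is positive. The cost in (4) is therefore strictly convex in $c$. Its minimizer is $\bar x$, and $f^*=f_{\bar x}$. When $\bar x$ is not a sample, we put $r_n=\|x_n-\bar x\|$ and $v_n=(x_n-\bar x)/r_n$. Stationarity then reads

$$
\sum_n v_n/G_n=0. \tag{5}
$$

**Lemma 3.** *Suppose that $\bar x$ is not a sample. Let a certificate have value $R(f^*)$ and satisfy $\|F(t)\|\le1$ for all admissible $t$, with equality only if $t$ or $-t$ is one of the $t_n^\pm$. Then $f^*$ is the unique minimizer of (2).*

## 3. Main Results

### 3.1 Solutions to incoherent problems

We call the samples *$(\kappa,\mu)$-incoherent* if

$$
1\le\|x_n\|\le\kappa,\qquad|\langle x_i,x_j\rangle|\le\mu\quad(i\ne j),\qquad\mu\ge1/N.
$$

The lower bound on the norms fixes the scale. The last inequality can always be met by enlarging $\mu$. No relation between $N$ and $d$ is assumed.

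**Theorem 1.** *For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. If the samples are $(\kappa,\mu)$-incoherent and*

$$
\mu\le c_\kappa\,\rho^2(1-2\rho), \tag{6}
$$

*then $f^*$ in (1) is well defined and is the unique minimizer of (2). Its reduced representation has $2N$ neurons, and*

$$
P^*(\rho)=2\sum_{n=1}^N\frac{\|x_n-\bar x\|}{h_n-2\rho}.
$$

Thus the globally optimal network is obtained from $N$ projections onto polytopes and one geometric median. The formula is exact, and the correlations enter it through $z_n$ and $\bar x$.

**Corollary 1.** *Fix $\rho\in(0,1/2)$ and put $\mu=c_1\rho^2(1-2\rho)$. Draw $N$ independent uniform samples from the unit sphere of $\mathbb R^d$, where $1/\mu\le N\le e^{\mu^2d/8}$. With probability at least $1-e^{-\mu^2d/4}$, the unique minimizer of (2) is $f^*$.*

### 3.2 Sharpness of the noise condition

For small $\rho$, condition (6) asks for $\rho\gtrsim\sqrt\mu$. This order is necessary.

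**Proposition 1.** *Let $\mu\in(0,1]$ and let $N>8/\mu$ be even. There is a $(2,\mu)$-incoherent dataset of size $N$ for which no $f_c$ minimizes (2) at any $\rho\le\sqrt\mu/2$.*

## 4. The Acute Simplex Conjecture

We now let the samples be affinely independent. We call their simplex *acute* if all its dihedral angles are acute. All its triangular faces are then acute as well (Fiedler, 2011), so our counterexamples apply under either meaning of the word. In this case, $z_n$ is the foot of the altitude from $x_n$.

In our notation, Zeno et al. (2023) conjectured that (2) is solved for an acute simplex by $f_{\hat x}$, where

$$
\hat x=\arg\min_c\sum_n\|x_n-c\|/h_n .
$$

### 4.1 Solutions at small noise

**Theorem 2.** *For every acute simplex there is $L<\infty$ such that*

$$
2(N-1)\le P^*(\rho)\le\frac{2(N-1)}{1-2\rho L}\qquad\text{whenever }2\rho L<1.
$$

*If the altitudes have no common point, then there is $\epsilon>0$ such that $R(f_c)\ge2(N-1)+\epsilon$ for all $c$ and all $\rho<\min_nh_n/2$. Consequently, no $f_c$ is optimal once $\rho$ is small enough.*

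For $N\ge4$, concurrent altitudes force $\langle x_1-x_2,x_3-x_4\rangle=0$, because the altitudes from $x_1$ and $x_2$ are both orthogonal to $x_3-x_4$. The conjectured form therefore fails for almost every acute simplex with $N\ge4$, however its offset is chosen. The cheaper network in our proof separates groups of samples, with weights given by counts of spanning forests.

### 4.2 Solutions to regular simplices

For a regular simplex, both $\hat x$ and $\bar x$ are the centroid. Define

$$
k_N=\sqrt{\frac N{2(N-1)}},\qquad\theta_N=\frac{2(1-k_N)}{N(N-2)k_N^2+(1-k_N)^2}.
$$

**Theorem 3.** *Let the samples form a regular simplex of altitude $h$, and let $\theta=1-2\rho/h>0$. Then $f^*$ minimizes (2) if and only if $\theta\ge\theta_N$, in which case $P^*(\rho)=2(N-1)/\theta$. If $\theta>\theta_N$, then $f^*$ is the unique minimizer.*

We have $\theta_3\approx0.118$ and $\theta_N\sim(4-2\sqrt2)/N^2$. So the formula is optimal on all but an $O(N^{-2})$ fraction of the range $0<\rho<h/2$. Combining the two theorems with a first-order condition on the offset gives the following answer.

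**Corollary 2.** *For a regular simplex, $f_{\hat x}$ is the unique minimizer of (2) for all sufficiently small $\rho$. For every other acute simplex, it fails to be a minimizer for all sufficiently small $\rho$.*

## 5. Comparison with the Orthogonal Data Model

For orthogonal samples together with the origin, Zeno et al. (2025) show that the stable points of the score flow $\dot y=f(y)-y$ are the sums of samples. Theorem 1 lets us test this prediction without orthogonality.

**Corollary 3.** *In Theorem 1, the constant $c_\kappa$ can be chosen so that the following also holds. For $I\subseteq[N]$ with $|I|\le c_\kappa\rho(1-2\rho)/\mu$, put*

$$
y_I=\bar x+\sum_{n\in I}(x_n-\bar x).
$$

*These points are distinct, and $f^*\equiv y_I$ on $B(y_I,\rho/2)$. In particular, $y_I$ attracts this whole ball under the score flow.*

The median takes over the role of the sample at the origin. For fixed $\rho$ and $N\ge d$ random unit vectors in the range of Corollary 1, one can take $\mu=O(\sqrt{\log N/d})$. Sums of up to order $\sqrt{d/\log N}$ samples are then attractors, with basins of constant radius.

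## 6. Concluding Remarks

Convex autoencoders describe the minimum-norm denoiser exactly once the noise dominates the correlations. Below that level, they can be beaten by neurons shared among samples.

Several questions remain. Our results concern problem (2) as it was posed, with constraints on whole balls and networks of finite width. With finitely many noisy inputs or a continuum of neurons, kinks may cross the balls, and our certificates do not control them. For a general acute simplex, we determine the limiting cost but not the minimizer at positive noise. Finally, Proposition 1 is a worst-case statement, and random data may allow a smaller noise level.

## Appendix: Proofs of the main results

### A.1 Proofs for the results in Section 2

**Proof of Lemma 1.** Since $(-t)_+=(t)_+-t$, neurons that share a hyperplane can be merged after changing $V$ and $c$. By the triangle inequality, merging does not increase the cost. In a reduced representation, the Jacobian jumps by $a_kw_k^T\ne0$ at each point that lies on $\{t_k=0\}$ and on no other hyperplane. So $f$ determines the hyperplanes and the numbers $\|a_k\|$, which proves the first claim.

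Such points are dense in $\{t_k=0\}$. Hence this hyperplane cannot meet an open ball on which $f$ is constant, which proves admissibility. Finally, a network with admissible neurons is affine on each ball, and (3) says that this affine map is the constant $x_n$. ∎

**Proof of Lemma 2.** Pair the two equations in (3) with $K_n$ and $p_n$, respectively, and sum over $n$. The terms in $V$ and $c$ vanish, leaving

$$
\sum_n\langle p_n,x_n\rangle=\sum_k\langle a_k,F(t_k)\rangle\le\sum_k\|a_k\|.
$$

The equality case is that of the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 3.** By Lemma 2, $f^*$ is optimal, $F(t_n^-)=v_n$ and $F(t_n^+)=-v_n$. The same lemma shows that any minimizer can be written as

$$
f(y)=\sum_nv_n\big(\alpha_n(t_n^-(y))_+-\beta_n(t_n^+(y))_+\big)+Vy+c.
$$

By (3), $V=(\beta_n-\alpha_n)v_nu_n^T$ for every $n$. The $v_n$ are not all parallel, so $V=0$ and $\alpha_n=\beta_n$. Then $c+\alpha_nG_nv_n=x_n=\bar x+r_nv_n$, so $c-\bar x$ is parallel to every $v_n$. Therefore $c=\bar x$ and $f=f^*$. ∎

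### A.2 Proofs for the results in Section 3

**Proof of Theorem 1.** Put $\gamma=1-2\rho$ and $\delta=\mu/\gamma$. Then $1/N\le\mu\le\delta\le c_\kappa\rho^2$ and $\mu\le c_\kappa\gamma$. Constants in $O(\cdot)$ depend only on $\kappa$, and we choose $c_\kappa$ small relative to them. We repeatedly use Gershgorin's bound: if $\|y_n\|\le a$ and $|\langle y_i,y_j\rangle|\le\nu$ for $i\ne j$, then

$$
\Big\|\sum_{n\in I}y_ny_n^T\Big\|\le a^2+\nu|I|,\qquad\forall I\subseteq[N]. \tag{7}
$$

*Step 1: the projections.* Write $z_n=\sum_{j\ne n}\lambda_j^nx_j$, where $\lambda^n$ is a probability vector. For $j\ne n$,

$$
\big|\langle x_n-z_n,x_j\rangle+\lambda^n_j\|x_j\|^2\big|\le2\mu.
$$

Since $z_n$ is a projection, every $j$ with $\lambda_j^n>0$ maximizes $\langle x_n-z_n,x_j\rangle$ over $j\ne n$. Comparing with an index of weight at most $1/(N-1)$ gives

$$
\lambda^n_j\le\frac{\kappa^2}{N-1}+4\mu=O(\mu). \tag{8}
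$$

Thus $\langle z_n,x\rangle=O(\mu)$ for every $x$ in the convex hull of the samples. In particular, $\|z_n\|=O(\sqrt\mu)$ and $h_n=\|x_n\|+O(\mu)$. It follows that

$$
\gamma/2\le G_n\le h_n\le2\kappa,
$$

so $f^*$ is well defined. For $i\ne j$, we also have $\langle u_i,u_j\rangle=O(\mu)$ and $\langle x_i+z_i,x_j+z_j\rangle=O(\mu)$.

*Step 2: the median.* The point $\bar x$ lies in the convex hull, so $r:=\|\bar x\|\le\kappa$. We claim that $r\le1/2$. Assume $r>0$, and put

$$
\omega_n=\frac{G_n^{-1}}{\sum_jG_j^{-1}}\le\frac{4\kappa}{\gamma N},\qquad\xi_n=\frac{\langle x_n,\bar x\rangle}r,\qquad A_n=\sqrt{\|x_n\|^2+r^2}.
$$

Since $\|x_n-\bar x\|^2=A_n^2-2r\xi_n\ge A_n(A_n-2|\xi_n|)$, we have

$$
\|x_n-\bar x\|\ge A_n-2|\xi_n|\ge\|x_n\|+\frac{r^2}{3\kappa}-2|\xi_n|.
$$

Comparing the objective at $\bar x$ with its value at $0$, and using (7), gives

$$
r^2\le6\kappa\Big(\sum_n\omega_n\xi_n^2\Big)^{1/2}=O(\sqrt\delta).
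$$

This proves the claim. Hence $1/2\le r_n\le2\kappa$, and $\bar x$ is not a sample.

By (5), $\bar x$ is the mean of the samples under weights proportional to $1/(r_nG_n)$. After normalization, these weights are $O(\delta)$. Therefore $\langle\bar x,x\rangle=O(\delta)$ on the convex hull, and $\langle v_i,v_j\rangle=O(\delta)$ for $i\ne j$. A covariance matrix is dominated by the corresponding second moment, so

$$
\sum_n\frac{v_nv_n^T}{G_n}\preceq2\sum_n\frac{(x_n-\bar x)(x_n-\bar x)^T}{r_nG_n}\preceq2\sum_n\frac{x_nx_n^T}{r_nG_n}.
$$

By (7), the last matrix has norm $O(N\delta)$, and so does $\sum_n(x_n+z_n)(x_n+z_n)^T/G_n$. The Cauchy–Schwarz inequality now gives

$$
\|K\|=O(N\delta),\qquad\text{where }K:=\sum_n\frac{v_n(x_n+z_n)^T}{G_n}. \tag{9}
$$

*Step 3: the certificate.* Define a linear map on $d\times d$ matrices by

$$
\mathcal A(Y)=\frac1N\sum_n(I-v_nv_n^T)\,Y\,(I-u_nu_n^T).
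$$

By (7), both $\frac1N\sum_nv_nv_n^T$ and $\frac1N\sum_nu_nu_n^T$ have norm $O(\delta)$. By Cauchy–Schwarz, $\frac1N\sum_n(v_n^TYu_n)v_nu_n^T$ has norm $O(\delta)\|Y\|$. Hence $\|\mathcal A(Y)-Y\|\le\frac12\|Y\|$ for all $Y$. By (9), the equation $\mathcal A(Y)=K/N$ therefore has a solution with $\|Y\|=O(\delta)$. Set

$$
M_n=(I-v_nv_n^T)Y(I-u_nu_n^T),\qquad p_n=\frac{2v_n}{G_n},\qquad K_n=\frac{v_n(x_n+z_n)^T}{G_n}-M_n.
$$

Equation (5) and the choice of $Y$ show that this is a certificate. Its value is $\sum_n\langle p_n,x_n-\bar x\rangle=R(f^*)$. Its response is

$$
F(t)=\sum_{n\in S(t)}(\alpha_nv_n-M_nu),\qquad\alpha_n:=\frac{t(x_n)+t(z_n)}{G_n}.
$$

It remains to verify the hypothesis of Lemma 3. Since $F(-t)=F(t)$, we may assume that $b\ge0$. Write $S=S(t)$, $s=|S|$ and $E_n=\langle u,u_n\rangle$. If $s=0$, then $F(t)=0$. Otherwise, we use $t(x_n)-t(z_n)=h_nE_n$ in the form

$$
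G_n\alpha_n=2t(x_n)-h_nE_n=h_nE_n+2t(z_n). \tag{10}
$$

*Step 4: one active sample.* Let $S=\{n\}$. Then $t(x_n)\ge\rho$, and $t(z_n)\le-\rho$ because $z_n$ is a mixture of inactive samples. By (10),

$$
|\alpha_n|\le\frac{h_nE_n-2\rho}{G_n}=1-\eta,\qquad\text{where }\eta:=\frac{h_n(1-E_n)}{G_n}\in[0,1].
$$

Moreover, $M_nu\perp v_n$ and $\|M_nu\|^2\le\|Y\|^2(1-E_n^2)\le2\|Y\|^2\eta$. Thus

$$
\|F(t)\|^2\le(1-\eta)^2+O(\delta^2)\eta\le1-\eta/2.
$$

If $\|F(t)\|=1$, then $u=u_n$ and $|\alpha_n|=1$. By (10), this means that $t=t_n^-$ or $t=t_n^+$.

*Step 5: several active samples.* Let $s\ge2$, and put $D_j=\langle u,x_j\rangle$. By (7), $\sum_{j=1}^ND_j^2=O(N\mu)$. So some $j$ has $|D_j|=O(\sqrt\mu)<\rho$. As $b\ge0$, admissibility forces $D_j-b\le-\rho$, and hence $b\ge\rho-O(\sqrt\mu)$. For $n\in S$ we have $D_n\ge b+\rho$, so

$$
E_n=\frac{D_n-\langle u,z_n\rangle}{h_n}\ge\frac{2\rho-O(\sqrt\mu)}{2\kappa}\ge\varepsilon:=\frac{\rho}{2\kappa}.
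$$

Applying (7) to the $u_n$ gives

$$
s\varepsilon^2\le\sum_{n\in S}E_n^2\le1+O(\mu s). \tag{11}
$$

It follows that $s=O(\rho^{-2})$, so $\delta s=O(c_\kappa)$ is small.

For $j\in S$ we have $t(x_j)+\rho\le2D_j$. Also $\sum_{j\in S}D_j=O(\sqrt s)$, by (7) and Cauchy–Schwarz. Together with (8), this gives, for $n\in S$,

$$
t(z_n)\le-\rho+\sum_{j\in S\setminus\{n\}}\lambda_j^n\big(t(x_j)+\rho\big)\le-\rho+O(\mu\sqrt s).
$$

Substituting this bound and $t(x_n)\ge\rho$ into (10) yields

$$
|\alpha_n|\le\beta_n+O(\delta\sqrt s),\qquad\beta_n:=\frac{(h_nE_n-2\rho)_+}{G_n}=\Big(E_n-\frac{2\rho(1-E_n)}{G_n}\Big)_+ .
$$

We always have $\beta_n\le E_n$. The sum in (11) is at most $9/8$, so at least $s-1\ge s/2$ indices in $S$ have $E_n\le3/4$. For these indices, $\beta_n\le E_n-\varepsilon/2$, and hence $\beta_n^2\le E_n^2-\varepsilon^2/2$. Viewing $\alpha$ and $\beta$ as vectors indexed by $S$, we obtain

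$$
\|\beta\|^2\le1+O(\mu s)-\frac{\varepsilon^2s}4,\qquad\|\alpha\|\le\|\beta\|+O(\delta s)\le1+O(\delta s)-\frac{\varepsilon^2s}8.
$$

Finally, (7) applied to the $v_n$ gives

$$
\|F(t)\|\le\big(1+O(\delta s)\big)\|\alpha\|+s\|Y\|\le1+O(\delta s)-\frac{\rho^2s}{32\kappa^2}<1,
$$

where the last step uses $\delta\le c_\kappa\rho^2$. Lemma 3 completes the proof. ∎

**Proof of Corollary 1.** The spherical cap bound gives $\mathbb P(|\langle x_i,x_j\rangle|>\mu)\le2e^{-\mu^2d/2}$. By a union bound, the samples fail to be $(1,\mu)$-incoherent with probability at most $N^2e^{-\mu^2d/2}\le e^{-\mu^2d/4}$. Now apply Theorem 1. ∎

**Proof of Proposition 1.** In $\mathbb R^{N+1}$, take $x_n=e_n+\sigma_n\sqrt\mu\,e_0$, where half of the signs $\sigma_n\in\{\pm1\}$ are positive. These samples are $(2,\mu)$-incoherent. By symmetry, the $h_n$ have a common value, which lies in $(1,\sqrt2]$. So the $G_n$ have a common value $G\in(0,\sqrt2)$. The samples are equidistant from their centroid $\bar e=\frac1N\sum_{n\ge1}e_n$, which is therefore the median. Thus

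$$
R(f_c)\ge\frac{2N}G\sqrt{1+\mu-1/N},\qquad\forall c.
$$

Now consider the feasible network

$$
f(y)=\bar e+\sum_n(e_n-\bar e)\phi_n(y)+\sqrt\mu\,e_0\left(2\operatorname{clip}\Big(\frac{\langle e_0,y\rangle+\sqrt\mu-\rho}{2\sqrt\mu-2\rho}\Big)-1\right).
$$

For $\rho\le\sqrt\mu/2$, its cost is at most $\frac{2N}G\sqrt{1-1/N}+4$. The two square roots differ by at least $\mu/(2\sqrt2)$. Hence $R(f_c)-R(f)\ge N\mu/2-4>0$. ∎

### A.3 Proofs for the results in Section 4

After a translation, the affine hull of the samples is a subspace $H$, with orthogonal projector $\Pi$. Let $\ell_i(y)$ be the $i$th barycentric coordinate of $\Pi y$, and let $g_i\in H$ be its gradient. Acuteness means that $\omega_{ij}:=-\langle g_i,g_j\rangle>0$ for $i\ne j$. We have $\sum_ig_i=0$ and $\sum_ix_ig_i^T=\Pi$. These identities give

$$
g_i=\sum_{j\ne i}\omega_{ij}(x_i-x_j),\qquad\|g_i\|^2=\sum_{j\ne i}\omega_{ij},\qquad\sum_{i<j}\omega_{ij}(x_i-x_j)(x_i-x_j)^T=\Pi. \tag{12}
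$$

The first two show that the foot $x_i-g_i/\|g_i\|^2$ of the altitude lies in the opposite face. Thus it equals $z_i$, and $h_i=1/\|g_i\|$.

We define the *edge certificate* by

$$
p_i=2g_i,\qquad K_i=\sum_{j\ne i}\omega_{ij}(x_i-x_j)(x_i+x_j)^T.
$$

The $K_i$ sum to zero by antisymmetry, and the value is $2\operatorname{tr}\Pi=2(N-1)$. For a neuron $t$, we now write $t_i=t(x_i)$. Terms with both indices in $S(t)$ cancel, so the response is

$$
F_0(t)=\sum_{i\in S(t),\,j\notin S(t)}\omega_{ij}(t_i+t_j)(x_i-x_j). \tag{13}
$$

**Proof of Theorem 2.** *Lower bound.* In (13), $t_i$ and $t_j$ have opposite signs, so $|t_i+t_j|\le|t_i-t_j|$. For any unit vector $a$, Cauchy–Schwarz and (12) give

$$
\langle a,F_0(t)\rangle^2\le\sum_{i<j}\omega_{ij}\langle u,x_i-x_j\rangle^2\cdot\sum_{i<j}\omega_{ij}\langle a,x_i-x_j\rangle^2\le1.
$$

Lemma 2 now yields $P^*(\rho)\ge2(N-1)$.

*Upper bound.* Regard the $\omega_{ij}$ as conductances on the complete graph. By Dirichlet's principle, the effective resistance between $i$ and $j$ is the maximum of $(\psi_i-\psi_j)^2$ over $\psi\in\mathbb R^N$ with $\sum_{k<l}\omega_{kl}(\psi_k-\psi_l)^2\le1$. Each $\psi$ lists the values of an affine function with gradient in $H$. By (12), the constraint says that this gradient has norm at most one. So the resistance equals $\|x_i-x_j\|^2$.

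Let $\tau(S)$ be the sum, over spanning trees on the vertex set $S$, of the product of their conductances, with $\tau=1$ for a singleton. Put $\nu_S=\tau(S)\tau(S^c)/\tau([N])$. Below, $S$ ranges over one side of each partition of $[N]$ into two nonempty sets. Kirchhoff's forest formula (see Bapat, 2014) states that the resistance is the sum of $\nu_S$ over the partitions that separate $i$ from $j$.

Write $g_S=\sum_{i\in S}g_i$ and $\ell_S=\sum_{i\in S}\ell_i$. Since $\langle g_S,x_i-x_j\rangle=\mathbf 1_S(i)-\mathbf 1_S(j)$, the formula becomes

$$
\|x_i-x_j\|^2=\sum_S\nu_S\langle g_S,x_i-x_j\rangle^2.
$$

By polarization, a quadratic form on $H$ is determined by its values on the edges of the simplex. Therefore $\sum_S\nu_Sg_Sg_S^T=\Pi$. Let $L=\max_S\|g_S\|$ and

$$
f(y)=c+\sum_S\nu_S\,g_S\operatorname{clip}\Big(\frac{\ell_S(y)-\rho\|g_S\|}{1-2\rho\|g_S\|}\Big).
$$

On $B(x_i,\rho)$, the clipped term equals $\mathbf 1_S(i)$. So $f$ is constant on each ball, and $f(x_i)-f(x_j)=x_i-x_j$. A suitable $c$ makes $f$ feasible. Its cost is at most

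$$
\sum_S\frac{2\nu_S\|g_S\|^2}{1-2\rho L}=\frac{2(N-1)}{1-2\rho L}.
$$

*The cost of $f_c$.* By (4),

$$
\tfrac12R(f_c)\ge\sum_n\|x_n-c\|\,\|g_n\|\ge\sum_n\langle x_n-c,g_n\rangle=N-1.
$$

Equality in the second step requires $c$ to lie on every altitude. The middle expression does not depend on $\rho$ and attains its minimum over $c$. This gives the uniform gap $\epsilon$. ∎

**Proof of Theorem 3.** By a similarity, take $x_i=e_i-\frac1N\mathbf 1$ and identify $H$ with $\mathbf 1^\perp\subset\mathbb R^N$. Then $g_i=x_i$, $\omega_{ij}=1/N$ and $u_i=v_i=hx_i$. With $W_1:=h^{-2}=(N-1)/N$, we have $2\rho\sqrt{W_1}=1-\theta$.

By (4), $R(f^*)=2(N-1)/\theta$, which is the value of the edge certificate divided by $\theta$. We therefore compare $\Phi:=\|F_0(t)\|$ with $\theta$. It suffices to treat $u\in H$. Indeed, if $\Pi u=0$, then $\Phi=0$. If $0<\|\Pi u\|<1$, then $t'(y)=t(\Pi y)/\|\Pi u\|$ is admissible and $F_0(t)=\|\Pi u\|F_0(t')$.

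Let $S=S(t)$, $s=|S|$, $\bar s=N-s$ and $W=s\bar s/N$. We may assume that $s,\bar s\ge1$. Let $A$ be the mean of the nonnegative numbers $|t_i|-\rho$ over $S$, and let $\sigma^2$ be the sum of their squared deviations from $A$. Define $B$ and $\bar\sigma^2$ in the same way over $S^c$. Nonnegativity gives

$$
\sigma^2\le s(s-1)A^2,\qquad\bar\sigma^2\le\bar s(\bar s-1)B^2. \tag{14}
$$

By (13), coordinate $i$ of $F_0(t)$ is $\frac{\bar s}N(|t_i|-\rho-B)$ for $i\in S$, and $\frac sN(|t_i|-\rho-A)$ for $i\notin S$. Also, $\|u\|^2$ is the sum of the squared deviations of all the $t_i$ from their mean. Hence

$$
1=\sigma^2+\bar\sigma^2+W(A+B+2\rho)^2,\qquad\Phi^2=\frac{\bar s^2}{N^2}\sigma^2+\frac{s^2}{N^2}\bar\sigma^2+W(A-B)^2. \tag{15}
$$

*Case 1: $s,\bar s\ge2$.* We show that $\Phi<\theta$. If $A=B=0$, then $\Phi=0$, so assume otherwise. We have $W\ge1$ and $W-W_1=(s-1)(\bar s-1)/N$. By (14),

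$$
(W-W_1)(\sigma^2+WA^2)\ge\Big(W-W_1+\frac{\bar s(\bar s-1)}{N^2}\Big)\sigma^2\ge W\frac{\bar s^2}{N^2}\sigma^2.
$$

The last step follows from $s(N+\bar s-1)<Ws(N+\bar s)$. If $A>0$, the chain is strict: the first step is strict when $\sigma=0$, and the second when $\sigma>0$. Add the corresponding inequality for $S^c$, and put $Q=\sigma^2+\bar\sigma^2+W(A+B)^2\ge\Phi^2$. We obtain $W\Phi^2<(W-W_1)Q+W^2(A+B)^2$. Rearranging and taking square roots gives

$$
\sqrt{W_1}\,\Phi<\sqrt{(W-W_1)(Q-\Phi^2)}+W(A+B).
$$

By (15),

$$
1-(\Phi+2\rho\sqrt{W_1})^2=(Q-\Phi^2)+4\rho^2(W-W_1)+4\rho\big(W(A+B)-\sqrt{W_1}\,\Phi\big).
$$

The first two terms on the right sum to at least $4\rho\sqrt{(W-W_1)(Q-\Phi^2)}$. So the right side is positive, and $\Phi<\theta$.

*Case 2: $s=1$.* This also covers $\bar s=1$, after replacing $t$ by $-t$. Here $\sigma=0$ and $W=W_1$. Put $\zeta=\sqrt{W_1}(A+B)$. By (14) and (15),

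$$
0\le\bar\sigma^2=1-(\zeta+1-\theta)^2\le N(N-2)\zeta^2.
$$

Thus $\zeta\in[\zeta_0,\theta]$, where $\zeta_0\in(0,\theta)$ is the positive root of

$$
N(N-2)\zeta^2+(\zeta+1-\theta)^2=1. \tag{16}
$$

Moreover,

$$
\Phi^2\le q(\zeta):=\frac{1-(\zeta+1-\theta)^2}{N^2}+\zeta^2.
$$

The function $q$ is strictly convex, with $q(\theta)=\theta^2$ and $q(\zeta_0)=\zeta_0^2/k_N^2$. The left side of (16) is increasing for $\zeta\ge0$. Evaluating it at $k_N\theta$ shows that $k_N\theta-\zeta_0$ has the sign of $\theta-\theta_N$.

Hence $\Phi\le\theta$ whenever $\theta\ge\theta_N$, and Lemma 2 proves optimality. If $\theta>\theta_N$, then $\Phi=\theta$ forces $\zeta=\theta$ and $AB=0$. Then $\bar\sigma=0$, so $t$ is one of the $t_n^\pm$. Lemma 3 proves uniqueness.

*Necessity.* Let $\theta<\theta_N$. Consider the neuron $t^\circ$ with gradient in $H$ and values

$$
t_1=\rho,\qquad t_2=\dots=t_{N-1}=-\rho,\qquad t_N=-\rho-(N-1)h\zeta_0.
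$$

It has $A=0$, $\zeta=\zeta_0$ and $\bar\sigma^2=N(N-2)\zeta_0^2$. By (16), its gradient is a unit vector. It is admissible, and $\|F_0(t^\circ)\|=\zeta_0/k_N>\theta$.

Suppose that $f^*$ is optimal. Let $\mathcal T$ consist of the $t_n^\pm$ and all coordinate permutations of $t^\circ$. Consider networks on $H$ with neurons in $\mathcal T$. They extend to $\mathbb R^d$ at the same cost by composition with $\Pi$. So $f^*$ minimizes $\sum_{t\in\mathcal T}\|a_t\|$ subject to (3).

This is a finite-dimensional problem with a finite convex objective and affine constraints. Hence Lagrange multipliers exist (Rockafellar, 1970, Section 28). They form a certificate on $H$ with

$$
\|F\|\le1\text{ on }\mathcal T,\qquad F(t_n^-)=v_n,\qquad F(t_n^+)=-v_n. \tag{17}
$$

Averaging over permutations preserves (17), so we may take this certificate to be permutation invariant. The stabilizer of $n$ fixes the line through $x_n$. On the orthogonal complement of this line in $H$, it acts by the standard representation, which is nontrivial and absolutely irreducible. Schur's lemma, together with $\sum_nK_n=0$ and $\sum_nx_nx_n^T=I_H$, gives

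$$
p_n=\alpha x_n,\qquad K_n=\beta\big(x_nx_n^T-I_H/N\big)
$$

for some scalars $\alpha,\beta$.

The neurons $t_n^\pm$ have the same gradient and different biases. Thus the equalities in (17) determine $p_n$ and $K_nu_n=\beta\frac{N-2}Nu_n$, and so they determine $\alpha$ and $\beta$. By (13), the edge certificate divided by $\theta$ is invariant and satisfies the same equalities. Therefore $F=F_0/\theta$, which contradicts $\|F(t^\circ)\|\le1$. ∎

**Proof of Corollary 2.** The regular case is Theorem 3. Conversely, suppose that $f_{\hat x}$ is optimal for arbitrarily small values of $\rho$. We show that the simplex is regular.

First, $\hat x$ is not a vertex. By (12), the derivative of $\sum_n\|x_n-c\|/h_n$ at $c=x_i$ in the direction $-u_i$ is

$$
h_i\sum_{j\ne i}\Big(\omega_{ij}-\frac1{h_j\|x_i-x_j\|}\Big).
$$

This is negative, since (12) gives $\omega_{ij}<h_j^{-2}$ and $\omega_{ij}\le\|x_i-x_j\|^{-2}$.

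Second, the altitudes have equal length. Optimality and (4) force $\hat x=\bar x$, so $\sum_nv_n/h_n=\sum_nv_n/G_n=0$. The $N$ vectors $v_n$ span a space of dimension $N-1$. So these two relations are proportional, and $G_n/h_n=1-2\rho/h_n$ does not depend on $n$.

Third, Theorem 2 gives a point $c$ and scalars $\alpha_n$ with $x_n-c=\alpha_ng_n$. Since $g_i\perp x_j-x_k$ for distinct $i,j,k$, the number $\langle x_i-c,x_j-c\rangle=-\alpha_i\alpha_j\omega_{ij}$ is the same for all pairs $i\ne j$. It is nonzero, as otherwise two samples would equal $c$. Thus $\omega_{jk}=\omega_{ik}\alpha_i/\alpha_j$, and

$$
0=h_i^{-2}-h_j^{-2}=\Big(1-\frac{\alpha_i}{\alpha_j}\Big)\sum_{k\ne i,j}\omega_{ik}.
$$

So all $\alpha_i$ agree, and hence all $\omega_{ij}$ agree. The squared edge lengths are the effective resistances, so they agree as well. ∎

### A.4 Proofs for the results in Section 5

**Proof of Corollary 3.** Steps 1 and 2 in the proof of Theorem 1 give

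$$
\langle u_j,x_n-\bar x\rangle=h_j\mathbf 1\{j=n\}+O(\delta),\qquad\langle u_j,\bar x-z_j\rangle=O(\delta).
$$

Therefore

$$
\langle u_j,y_I-z_j\rangle=h_j\mathbf 1_I(j)+O\big(\delta(|I|+1)\big).
$$

The error is $O(c_\kappa\rho)$, which is at most $\rho/2$ for small $c_\kappa$. So $\phi_j\equiv\mathbf 1_I(j)$ on $B(y_I,\rho/2)$ for every $j$, and $f^*\equiv y_I$ on this ball. The values $\phi_j(y_I)$ determine $I$, so the points are distinct. On the ball, the score flow is $\dot y=y_I-y$, which converges to $y_I$. ∎
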